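\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\operatorname{kl}}\newcommand{\he}{\operatorname{he}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Active Inference Planning in a Near-Optimal\\ Number of Message-Passing Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimal Message Passing for Active Inference}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An active inference agent plans by minimizing expected free energy (EFE) in its world model. Milosevic, Hinrichs and Scherf cast this problem as a convex Markov decision process and solved it by mirror descent, with error $O(T^3\log|\cA|/K)$ after $K$ iterations at horizon $T$. We give a deterministic planner with the same order of cost per iteration and error $\tilde O(T^3/K^2)$. The bound is polylogarithmic in the numbers of states and actions, and it depends on neither the preferences nor the smallest transition probability. Each iteration updates all time steps in parallel by local messages. We also prove that every planner that exchanges messages along the transitions of the model has worst-case error $\Omega(T^3/K^2)$ after $K\ge T$ rounds. Up to logarithms, the round complexity of EFE planning to accuracy $\eps$ is therefore $T^{3/2}/\sqrt\eps$.
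\end{abstract}

\section{Introduction}\label{sec:intro}

In active inference (AIF), an agent chooses its behavior by minimizing the expected free energy (EFE) of the futures predicted by its model~\cite{dacosta}. The EFE contains the entropy of the predicted states. The value of visiting a state thus depends on how often the policy visits it, and a single pass of dynamic programming no longer produces an optimal plan.

Milosevic, Hinrichs and Scherf~\cite{mhs} showed that, for a fixed model, this planning problem is a convex Markov decision process (MDP). Their mirror descent algorithm, MD-AIF, alternates a forward pass over time with a soft backward pass. Their convergence result~\cite[Prop.~2]{mhs} gives the rate $O(1/K)$ at step size $2/(T(T+1))$. From the uniform policy, it amounts to $O(T^3\log|\cA|/\eps)$ iterations for accuracy $\eps$. The proof uses smoothness relative to an entropy, a property that by itself does not permit a faster rate~\cite{ao}.

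Our main result (Proposition~\ref{prop:main}) reduces this count to its square root, up to logarithms: $\tilde O(T^{3/2}/\sqrt\eps)$ iterations suffice for every $\eps\le T$. The algorithm relaxes the conservation of probability and enforces it through prices. Three facts make this efficient. The value function of a nearly optimal policy is close to the optimal prices, in a norm weighted by that policy's state marginals. A primal--dual iteration with local doubling of its scales can exploit closeness in this norm, even when the weights badly underestimate some optimal marginals. Finally, an almost conserved flow can be converted into a policy at a loss controlled by the same prices.

The iterations are also parallel in time, whereas an iteration of MD-AIF needs $2T$ consecutive rounds of messages. Counted in rounds, our bound is optimal up to logarithms in both the horizon and the accuracy (Proposition~\ref{prop:lower}). The hard instance is a one-dimensional gridworld with flat preferences. Table~\ref{tab:rates} collects the bounds.

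\begin{table}[t]
\centering\small
\setlength{\tabcolsep}{5pt}
\caption{Cost of reaching EFE error $\eps\le T$. One unit of work is the arithmetic of one MD-AIF iteration. The second row sharpens the analysis of~\cite{mhs} by data processing (Appendix~\ref{app:md}). The last row holds for $\eps\le T/1200$.}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Planner & Work & Rounds\\
\midrule
MD-AIF as in~\cite{mhs} & $O(T^3\log|\cA|/\eps)$ & $O(T^4\log|\cA|/\eps)$\\
MD-AIF with step $1/T$ & $O(T^2\log|\cA|/\eps)$ & $O(T^3\log|\cA|/\eps)$\\
PD-AIF (Proposition~\ref{prop:main}) & $\tilde O(T^{3/2}/\sqrt\eps)$ & $\tilde O(T^{3/2}/\sqrt\eps)$\\
Any local planner (Proposition~\ref{prop:lower}) & & $\Omega(T^{3/2}/\sqrt\eps)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\emph{EFE planning and convex MDPs.}
The closest work is~\cite{mhs}, whose objective and marginal formulation we adopt. Its algorithm specializes MD-CURL, which has rate $O(1/\sqrt K)$ for Lipschitz objectives~\cite{moreno}. Hazan et al.~\cite{hazan} apply Frank--Wolfe to a smoothed state entropy, and we borrow the idea of that smoothing. Game formulations of convex MDPs appear in~\cite{zahavy,tiapkin}; the latter studies sample complexity under unknown dynamics. Message-passing formulations of the EFE are developed in~\cite{nuijten,kouw}, with a focus on its variational structure. We know of no earlier $1/K^2$ bound for this planning problem with polylogarithmic dependence on the model size, and of no earlier lower bound on its round complexity.

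\emph{Acceleration.}
Nesterov's method~\cite{nesterov} applies when all state marginals stay above some $\rho_{\min}>0$, but its bound then contains the factor $1/\rho_{\min}\ge|\cS|$. Interior-point methods have logarithmic dependence on $1/\eps$, at the price of linear solves and iteration bounds polynomial in the model size. Aguirre and Ostrovskii~\cite{ao} prove an $\Omega(1/K)$ lower bound for deterministic first-order methods on general entropy-smooth functions in high dimension. For packing programs and for least squares with nonnegative data, accelerated methods free of scale parameters are known~\cite{azo,dlps}. Flow constraints have coefficients of both signs and fall outside those classes.

\emph{Primal--dual methods.}
Lagrangian methods have been applied to linear MDPs~\cite{jinsidford} and to potential mean field games~\cite{blp}. Our basic step is the predictor--corrector step of Chen and Teboulle~\cite{ct} with an entropic primal update, analyzed in the manner of mirror-prox~\cite{nemirovski}. Diagonal step sizes go back at least to~\cite{pc}, and scaling the dual metric by the primal load is the idea behind area convexity~\cite{sherman,jt}. Restarting under a growth condition is standard~\cite{ahll}. Coordinate-wise temperatures, and gains in potential caused by changing them, are used in online learning~\cite{bdhn,corral}. Our repair step is in the spirit of rounding for optimal transport~\cite{awr}, and the lower bound is an indistinguishability argument in the LOCAL model~\cite{linial,kmw}. What we add is the doubling rule of \S\ref{sec:alg}, together with price and repair estimates whose dependence on the horizon matches the lower bound.

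\section{Planning Under a Fixed Model}\label{sec:setting}

The model consists of finite sets $\cS$ and $\cA$, a horizon $T\ge1$, a transition kernel $p(s'|s,a)$, an emission kernel $p(o|s)$ and an initial belief $q_0$. We make no full-support assumption. A policy $\pi=(\pi_t)$ induces state marginals $\rho^\pi_t$ and state--action marginals $\mu^\pi_t$. For a preference $\tilde p$ that does not depend on the policy, the EFE of~\cite{mhs} is
\begin{equation}\label{eq:efe}
\cG(\pi)=\sum_{t=0}^T\E^\pi\big[\log\rho_t^\pi(s_t)-\log\tilde p(s_t,o_t)\big]
=\ip{\ell}{\mu^\pi}+\sum_{t,s}\rho_t^\pi(s)\log\rho^\pi_t(s),
\end{equation}
where $\ell_t(s,a)=-\E_{o\sim p(\cdot|s)}\log\tilde p(s,o)$. Our upper bound holds for an arbitrary finite cost $\ell$. We write $\cG^\star=\min_\pi\cG(\pi)$.

\subsection{Marginals as flows}
Put $H=T+1$. We call $j=(t,s)$ a \emph{node} and $e=(t,s,a)$ an \emph{arc}, for $0\le t\le T$. Arcs at time $T$ have no successor. There are $N=H|\cS||\cA|$ arcs. For a vector $\mu$ on arcs, define the outflow and inflow
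\[
(O\mu)_t(s)=\sum_a\mu_t(s,a),\qquad
(P\mu)_{t+1}(s')=\sum_{s,a}p(s'|s,a)\mu_t(s,a),
\]
with $(P\mu)_0=0$. Let $q$ equal $q_0$ at time $0$ and vanish elsewhere. The residual and the flow polytope are
\[
r(\mu)=q+P\mu-O\mu,\qquad \cQ=\{\mu\ge0: r(\mu)=0\}.
\]
The set $\cQ$ consists exactly of the marginals of policies. The \emph{policy of} $\mu\in\cQ$ is $\pi_t(a|s)\propto\mu_t(s,a)$, chosen arbitrarily at nodes of mass zero, and its marginals are $\mu$~\cite{puterman}. We write $\rho=O\mu$, $\bar\rho=O\bar\mu$, and so on.

\subsection{Rounds of message passing}
A \emph{local planner} has one processor at each node. The processor knows $T$, $|\cS|$, $|\cA|$, the target accuracy, its own entries of $q$ and $\ell$, and the transition probabilities into and out of its node. Nodes $(t,s)$ and $(t+1,s')$ are linked when $p(s'|s,a)>0$ for some $a$. In one \emph{round}, every processor exchanges messages with its neighbors and then computes. At the end, processor $(t,s)$ outputs $\pi_t(\cdot|s)$.

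Multiplying a vector by $P$ or $P^\top$ takes one round. A forward or backward pass takes $T$ rounds. Either operation uses $O(T\,\mathrm{nnz}(p))$ arithmetic operations, where $\mathrm{nnz}(p)$ counts the nonzero transition probabilities. We work in exact arithmetic and charge unit cost for $\exp$, $\log$ and the Lambert function.

\section{A Good Policy Determines Good Prices}\label{sec:prices}

\subsection{The EFE as a saddle point}
We first remove the scale of the preferences. One backward pass computes the optimal cost-to-go $J$ for the linear cost $\ell$, and a greedy policy $\pi^0$. The shaped cost
\[
c=\ell+(P-O)^\top J
\]
is nonnegative and vanishes on the actions of $\pi^0$. On $\cQ$ we have $\ip c\mu=\ip\ell\mu-\ip Jq$.

Next, fix the accuracy $\eps>0$ and set
\begin{equation}\label{eq:params}
\delta=\Big(\frac{\min\{1,\eps\}}{4N}\Big)^2,\qquad B=\log(1+1/\delta),\qquad R=2HB .
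\end{equation}
We minimize over $\cQ$ the smoothed objective
\[
F(\mu)=\ip c\mu+\sum_j(\rho_j+\delta)\big(\log(\rho_j+\delta)-1\big).
\]
Let $\mu^\star$ be a minimizer, $F^\star=F(\mu^\star)$ and $\Delta(\mu)=F(\mu)-F^\star$. Smoothing costs at most $\eps/2$ in EFE (Appendix~\ref{app:saddle}).

Each node carries two prices: $y_j$ for occupying it and $V_j$ for violating conservation there. With $\lambda=(y,V)$, define
\begin{align}
\cL(\mu,\lambda)&=\ip c\mu+\ip y{O\mu}-\sum_j(e^{y_j}-\delta y_j)+\ip V{r(\mu)}\notag\\
&=\ip c\mu+\ip\lambda{E\mu}-\sum_if_i(\lambda_i),\qquad E=\begin{pmatrix}O\\P-O\end{pmatrix}.\label{eq:lagr}
\end{align}
Here $i$ ranges over the rows of $E$. At node $j$, the function $f_i$ is $e^y-\delta y$ for the $y$-row and $-q_jV$ for the $V$-row. For $\mu\in\cQ$ we have $F(\mu)=\max_\lambda\cL(\mu,\lambda)$.

The optimal prices $\lambda^\star=(y^\star,V^\star)$ are $y^\star=\log(\rho^\star+\delta)$ and the optimal cost-to-go $V^\star$ for the linear cost $c+O^\top y^\star$. Since $c\ge0$, with equality along $\pi^0$,
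\begin{equation}\label{eq:range}
V^\star_t(s)\in I_t:=\big[(H-t)\log\delta,\ (H-t)\log(1+\delta)\big].
\end{equation}
This interval has length at most $HB$.

\subsection{From a policy to prices}
Given $\bar\mu\in\cQ$, put $\bar y=\log(\bar\rho+\delta)$. Let $U$ be the cost-to-go of the policy of $\bar\mu$ for the cost $c+O^\top\bar y$. Up to sign, shaping and smoothing, this is the gradient-to-go of~\cite{mhs}. Let $\bar V_t(s)$ be the point of $I_t$ nearest to $U_t(s)$, and set
\begin{equation}\label{eq:center}
\bar\lambda=(\bar y,\bar V),\qquad \bar c=c+E^\top\bar\lambda,\qquad b_i=\bar\rho_j+\delta\ \text{ for both rows $i$ of node $j$}.
\end{equation}
We write $\|x\|_b^2=\sum_ib_ix_i^2$.

\begin{lemma}[Price error]\label{lem:price}
If $\Delta(\bar\mu)\le D$ and $D\ge\eps/2$, then $x^\star=\lambda^\star-\bar\lambda$ satisfies
\[
\|x^\star\|_\infty\le HB,\qquad \|x^\star\|_b^2\le10H^2B^2D .
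\]
\end{lemma}

The proof is in Appendix~\ref{app:saddle}. The lemma indicates which rate to expect. Ignoring logarithms, the prices are at distance $H\sqrt D$ from the optimum, and a flow of total mass $H$ has size $\sqrt H$ in the dual norm. A primal--dual method suited to these norms should have error $H^{3/2}\sqrt D/K$, and so halve $D$ in $H^{3/2}/\sqrt D$ steps.

\section{EFE Minimization via Restarted Price Updates}\label{sec:alg}

\subsection{Local doubling of scales}
The obstacle to this plan is that the weights $b$ are accurate only on average. At a single node, the flow may far exceed $b_i$, or the price may have to move much further than is typical. One global step size would have to accommodate the worst node. We instead give each row $i$ an integer \emph{level} $n_i$.

Let $M=|E|$ entrywise, and let $\gamma>0$ be a base scale. The levels determine a capacity $L_i$, a price range $\theta_i$, a dual weight $\omega_i$ and arc temperatures $\tau$:
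\begin{equation}\label{eq:levels}
\begin{gathered}
L_i=2^{n_i}b_i,\qquad \theta_i=\min\{2^{n_i}\gamma,R\},\qquad \omega_i=4L_i/\theta_i,\\
\tau=20\,(\bar c_-+M^\top\theta),\qquad\text{where }\bar c_-=\max\{-\bar c,0\}.
\end{gathered}
\end{equation}
The current prices are $\bar\lambda+\xi$. Their response to a flow $z$ is
\begin{equation}\label{eq:prox}
\prox(z)_i=\arg\max_{|x|\le R}\Big\{x\,(Ez)_i-f_i(\bar\lambda_i+x)-\frac{\omega_i}2(x-\xi_i)^2\Big\}.
\end{equation}
This is a clipped linear update for a $V$-row, and one clipped evaluation of the Lambert function for a $y$-row.

A row \emph{fires} when its load exceeds half its capacity or its price leaves its range. Its level then rises by one, its price returns to $\bar\lambda_i$, and the flow on its arcs is reduced. The last two actions release enough potential to pay for most of the increase in level.

\subsection{From a flow to a policy}
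The iteration produces a vector $\mu>0$ that is only approximately conserved. We repair it in one forward pass. Starting from $q_0$, mass follows the action frequencies of $\mu$, up to twice the amount $\rho=O\mu$ planned at each node. Any excess follows $\pi^0$ for the rest of the episode. Formally, define recursively in $t$
\begin{equation}\label{eq:repair}
\tilde u=q+P\big((1+h)\mu\big),\qquad u=\min\{\tilde u,2\rho\},\qquad h=u/\rho-1\in[-1,1],
\end{equation}
where $h_t(s)$ multiplies all arcs leaving $(t,s)$. Let $\nu$ be the flow along $\pi^0$ with $O\nu=(\tilde u-u)+P\nu$, and set $\operatorname{Repair}(\mu)=(1+h)\mu+\nu$. Its outflow is $\tilde u+P\nu$, which equals $q$ plus its inflow. Hence $\operatorname{Repair}(\mu)\in\cQ$.

\begin{algorithm}[t]
\caption{PD-AIF (vector operations are entrywise)}
\label{alg:pd}
\begin{algorithmic}[1]
\Require model, cost $\ell$, accuracy $\eps$; $\delta,B,R$ from~\eqref{eq:params}; $\zeta=10^{-5}\delta^3$; constant $C_0$
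\State compute $c$ and $\pi^0$; \ $\bar\mu\gets\mu^{\pi^0}$; \ $D\gets HB$
\While{$D>\eps/2$}
  \State compute $\bar\lambda,\bar c,b$ by~\eqref{eq:center} \Comment{backward pass}
  \State $\gamma\gets$ the largest of $R,R/2,R/4,\dots$ that is at most $\sqrt{HD}$
  \State $K_D\gets\lceil C_0(B^3H^{3/2}D^{-1/2}+HB^4)\rceil$
  \State $z\gets\zeta\mathbf 1$; \ $\xi\gets0$; \ $n\gets0$
  \For{$k=1,\dots,K_D$} \Comment{all nodes in parallel}
    \State let $L,\theta,\omega,\tau$ be given by~\eqref{eq:levels} at levels $n$
    \State $\tilde\xi\gets\prox(z)$
    \State $\hat z\gets\min\{1,\ z\exp(-(\bar c+E^\top\tilde\xi)/\tau)\}$
    \State $\hat\xi\gets\prox(\hat z)$
    \State $\cF\gets\{i:\ (M\hat z)_i>L_i/2\ \text{ or }\ |\hat\xi_i|>\theta_i\}$
    \State $\sigma\gets20M^\top(\theta\mathbf 1_\cF)$; \ $n\gets n+\mathbf 1_\cF$; \ $\tau^+\gets$ temperatures at the new levels
    \State $z\gets\max\{\zeta,\ \hat z\,(\tau-\sigma/2)/\tau^+\}$; \ $\xi\gets\hat\xi\,(1-\mathbf 1_\cF)$
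  \EndFor
  \State $\hat\mu\gets$ the average of the $K_D$ vectors $\hat z$
  \State $\bar\mu\gets\operatorname{Repair}(\hat\mu)$; \ $D\gets D/2$ \Comment{forward pass}
\EndWhile
\State \Return the policy of $\bar\mu$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:pd} combines these steps. We call one execution of its outer loop a \emph{phase}.

\begin{proposition}[Convergence of PD-AIF]\label{prop:main}
There is an absolute constant $C_0$ such that, for every model, every finite cost $\ell$ and every $\eps>0$, Algorithm~\ref{alg:pd} returns a policy $\pi$ with $\cG(\pi)-\cG^\star\le\eps$. It is a deterministic local planner that uses
\[
O\Big(\frac{T^{3/2}B^3}{\sqrt\eps}+TB^5\Big)\ \text{rounds},\qquad
B=O\Big(\log\frac{2T|\cS||\cA|}{\min\{1,\eps\}}\Big),
\]
and $O(T\,\mathrm{nnz}(p))$ arithmetic operations per round. All implied constants are absolute.
\end{proposition}

The proof is in Appendix~\ref{app:main}. For $\eps\le T$ the bound is $\tilde O(T^{3/2}/\sqrt\eps)$, which corresponds to error $\tilde O(T^3/K^2)$ after $K$ rounds. If the epistemic term has weight $\alpha>0$, applying the result to $\ell/\alpha$ and $\eps/\alpha$ gives $\tilde O(T^{3/2}\sqrt{\alpha/\eps}+T)$ rounds. For small $\alpha$ this is the round count of ordinary dynamic programming, up to logarithms.

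\subsection{Limits of local planning}
Neither exponent can be improved, even with randomization, unbounded messages and unbounded local computation.

\begin{proposition}[Lower bound]\label{prop:lower}
For all $T\ge1$ and $K\ge0$ there are two deterministic models, each with three actions, $O(K+T)$ states and constant preference, with the following property. Every randomized local planner that stops after $K$ rounds satisfies, on at least one of them,
\[
\E\,\cG(\pi)-\cG^\star\ \ge\ \frac{T^3}{300\,(K+T)^2}.
\]
In particular, accuracy $\eps\le T/1200$ requires at least $T^{3/2}/(35\sqrt\eps)$ rounds.
\end{proposition}

In both models the agent starts spread along a corridor that is open at one end. It should drift toward that end, but the processors in the middle cannot yet know which end it is. Appendix~\ref{app:lower} gives the proof.

The improvement over MD-AIF also requires a change of algorithm. For each fixed step size $\eta$, the worst-case error of MD-AIF is $\Omega(T/(\eta K))$, even on full-support models with two states (Proposition~\ref{prop:md}). At the step size of~\cite{mhs}, this is $\Omega(T^3/K)$.

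\section{Conclusion}
Under a fixed model, the EFE can be minimized to accuracy $\eps$ in $\tilde O(T^{3/2}/\sqrt\eps)$ rounds of local messages, each as cheap as an iteration of mirror descent. No local planner improves on this by more than logarithmic factors. The lower bound counts rounds on sparse models, and it leaves open whether a centralized planner can use less arithmetic. We have not optimized the constants or the powers of $B$, and we report no experiments. Convergence of the loop in which the model is refit, posed in~\cite{mhs}, is not addressed here.

\appendix
\section*{Appendix}

\section{Notation and conventions}\label{app:notation}
The letter $C$ denotes absolute constants that do not depend on $C_0$. Since $N\ge2$ and $\log(1+x)\le\sqrt x$, the choice~\eqref{eq:params} gives
\begin{equation}\label{eq:small}
B\ge2,\qquad N\delta(1+B)\le2N\sqrt\delta=\tfrac12\min\{1,\eps\}.
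\end{equation}
The entries of $M$ lie in $[0,1]$, and its column sums lie in $[2,3]$.

For $\alpha\ge0$ and $\beta>0$ let $\kl(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta$ and $\he(\alpha,\beta)=(\sqrt\alpha-\sqrt\beta)^2$. For nonnegative vectors on nodes let
\[
d(\rho,\rho')=\sum_j\he(\rho_j+\delta,\rho'_j+\delta).
\]
The function $\sqrt d$ is a metric.

\begin{lemma}\label{lem:scalar}
For $\alpha,\beta>0$, with $\he$ and $\kl$ evaluated at $(\alpha,\beta)$,
\begin{equation}\label{eq:sc1}
\he\le\kl,\qquad \he\le\frac{(\alpha-\beta)^2}{\alpha+\beta}\le|\alpha-\beta|,\qquad \alpha\le2\beta+2\he .
\end{equation}
If also $\alpha,\beta\in[\delta,1+\delta]$, then
\begin{equation}\label{eq:sc2}
\kl\le2B\he,\qquad \alpha\log^2(\alpha/\beta)\le4B^2\he .
\end{equation}
\end{lemma}

\begin{proof}
Put $v=\sqrt{\alpha/\beta}$. The first inequality follows from $\log v\ge1-1/v$, and the rest of~\eqref{eq:sc1} is elementary. For~\eqref{eq:sc2}, note that $x=|\log(\alpha/\beta)|\le B$. The function $\kl/\beta=2v^2\log v-v^2+1$ and its derivative vanish at $v=1$. Its second derivative is $4+4\log v\le4B$, so $\kl\le2B\beta(v-1)^2$. Finally, $\he=\max\{\alpha,\beta\}(1-e^{-x/2})^2$ and $1-e^{-x/2}\ge x/(2+x)\ge x/(2B)$. \qed
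\end{proof}

\section{Details on the saddle point}\label{app:saddle}

\paragraph{Smoothing.}
For every policy, $F(\mu^\pi)-\cG(\pi)$ equals a constant plus $\sum_j\psi(\rho_j^\pi)$, where $\psi(x)=(x+\delta)\log(x+\delta)-x\log x$. The function $\psi$ is increasing, and $\psi(1)-\psi(0)=\log(1+\delta)+\delta B\le\delta(1+B)$. By~\eqref{eq:small},
\begin{equation}\label{eq:smooth}
\cG(\pi)-\cG^\star\le\Delta(\mu^\pi)+\eps/2 .
\end{equation}

\paragraph{Initial gap.}
Let $\mu^0=\mu^{\pi^0}$. We have $\ip c{\mu^0}=0\le\ip c{\mu^\star}$, and $\log(\rho^0+\delta)$ takes values in an interval of length $B$. Convexity gives
\begin{equation}\label{eq:init}
\Delta(\mu^0)\le\ip c{\mu^0-\mu^\star}+\ip{\log(\rho^0+\delta)}{\rho^0-\rho^\star}\le HB .
\end{equation}

\paragraph{Expansion at the optimum.}
Let $A^\star=c+E^\top\lambda^\star$. By the Bellman equation for $V^\star$, we have $A^\star\ge0$, and $A^\star$ vanishes for some action at each node. Thus $\min_{\mu\in\cQ}\ip{A^\star}\mu=0$. On $\cQ$,
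\[
\ip{A^\star}\mu=\ip{\nabla F(\mu^\star)}\mu-\ip{V^\star}q,
\]
which is minimized at $\mu^\star$. Hence $\ip{A^\star}{\mu^\star}=0$. Since $\cL(\mu^\star,\lambda^\star)=F^\star$, it follows that $\cL(\mu,\lambda^\star)=F^\star+\ip{A^\star}\mu$ for all $\mu$. Substituting in~\eqref{eq:lagr}, for all $\mu\ge0$ and all node vectors $w,v$,
\begin{multline}\label{eq:expand}
\cL\big(\mu,\lambda^\star+(w,v)\big)-F^\star=\ip{A^\star}\mu+\ip v{r(\mu)}\\
+\sum_j\big[w_j(\rho_j+\delta)-(\rho_j^\star+\delta)(e^{w_j}-1)\big].
\end{multline}
For $\mu\in\cQ$, maximizing over $w$ yields
\begin{equation}\label{eq:gap}
\Delta(\mu)=\ip{A^\star}\mu+\sum_j\kl(\rho_j+\delta,\rho_j^\star+\delta)\ \ge\ \ip{A^\star}\mu+d(\rho,\rho^\star).
\end{equation}
We also use the telescoping identity, valid for every policy,
\begin{equation}\label{eq:telescope}
\E^\pi\Big[\sum_{t'\ge t}A^\star_{t'}\,\Big|\,s_t=s\Big]
=\E^\pi\Big[\sum_{t'\ge t}(c_{t'}+y^\star_{t'})\,\Big|\,s_t=s\Big]-V_t^\star(s).
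\end{equation}
Here the process is started at $(t,s)$, and the summands are evaluated along its trajectory.

\begin{proof}[of Lemma~\ref{lem:price}]
The sup-norm bound follows from~\eqref{eq:range} and $|\bar y-y^\star|\le B$.

Under the policy of $\bar\mu$, let $W\ge0$ be the cost-to-go of $A^\star$, and let $Y$ be the cost-to-go of $\bar y-y^\star$. By~\eqref{eq:telescope}, $U-V^\star=W+Y$. Projection onto $I_t$ gives $|\bar V-V^\star|\le\min\{HB,W\}+|Y|$, so
\[
(\bar V-V^\star)^2\le2HB\,W+2Y^2 .
\]
For each $t$ we have $\ip{\bar\rho_t}{W_t}\le\ip{A^\star}{\bar\mu}$. Jensen's inequality, Cauchy--Schwarz and~\eqref{eq:sc2} give
\[
\ip{\bar\rho_t}{Y_t^2}\le H\sum_j(\bar\rho_j+\delta)(\bar y_j-y_j^\star)^2\le4HB^2d(\bar\rho,\rho^\star).
\]
Summing over $t$ and using~\eqref{eq:gap}, we get $\ip{\bar\rho}{(\bar V-V^\star)^2}\le8H^2B^2D$. The additional weight $\delta$ on the $V$-rows contributes at most $N\delta H^2B^2\le H^2B^2D$, by~\eqref{eq:small}. The $y$-rows contribute at most $4B^2D\le H^2B^2D$. \qed
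\end{proof}

\section{Restarted price updates solve EFE planning}\label{app:main}

The proof of Proposition~\ref{prop:main} has three steps. We bound the Lagrangian gap of the inner loop, then the loss from repair, and then combine the two to show that a phase halves $\Delta$. Throughout, fix a phase with
\begin{equation}\label{eq:phase}
\Delta(\bar\mu)\le D,\qquad \eps/2<D\le HB .
\end{equation}
Then $\sqrt{HD}\le R$, so $\sqrt{HD}/2<\gamma\le\sqrt{HD}$. Within an inner iteration, $z,\xi,L,\theta,\omega,\tau$ denote values at its start, and a superscript $+$ denotes values at its end.

\subsection{The inner loop}

\begin{lemma}[Invariants]\label{lem:inv}
At the start of every iteration, $\zeta\le z\le1$, $Mz\le L$ and $|\xi|\le\theta$. During the iteration, $\hat z\le\frac32z$ and $|\hat\xi|\le2\theta$.
\end{lemma}

\begin{proof}
We have $M(\zeta\mathbf 1)\le N\zeta\le b/2$, so the first three claims hold initially. Suppose they hold at the start of an iteration.

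The derivative $f_i'(\bar\lambda_i)$ equals $\bar\rho_j$ or $-q_j$, and $q_j\le\bar\rho_j$. Hence $|f_i'(\bar\lambda_i)|\le b_i\le L_i$. The objective in~\eqref{eq:prox} is $\omega_i$-strongly concave, so its maximizer is at most $1/\omega_i$ times its derivative at $0$ in absolute value. For any $z'\ge0$, this gives
\begin{equation}\label{eq:proxbound}
|\prox(z')_i|\le|\xi_i|+\frac{(Mz')_i+L_i}{4L_i}\,\theta_i .
\end{equation}
Thus $|\tilde\xi|\le2\theta$, and $-(\bar c+E^\top\tilde\xi)\le\bar c_-+2M^\top\theta\le\tau/10$. It follows that $\hat z\le e^{1/10}z\le\frac32z$. Then~\eqref{eq:proxbound} gives $|\hat\xi|\le2\theta$.

Since $\tau^+\ge\tau$, we have $\zeta\le z^+\le\max\{\zeta,\hat z\}\le1$, and so $Mz^+\le M\hat z+b/2$. A row that does not fire has new load at most $L_i$ and $|\xi_i^+|\le\theta_i$. A row that fires has new load at most $2L_i=L_i^+$ and $\xi_i^+=0$. \qed
\end{proof}

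\begin{lemma}[Lagrangian gap]\label{lem:inner}
For every $x$ with $\|x\|_\infty\le R$,
\[
\cL(\hat\mu,\bar\lambda+x)-F^\star\le\frac C{K_D}\Big[\frac{\|x\|_b^2+\|x^\star\|_b^2}\gamma+\gamma HB^2+HB^3D\Big]+\frac D{200B}.
\]
\end{lemma}

\begin{proof}
We track the nonnegative potential
\[
\Phi(z,\xi;\tau,\omega)=\sum_e\tau_e\big(z_e+\mu_e^\star\log(1/z_e)\big)+\tfrac12\|x-\xi\|_\omega^2 .
\]
Write $\Phi$, $\hat\Phi$ and $\Phi^+$ for its values at $(z,\xi;\tau,\omega)$, $(\hat z,\hat\xi;\tau,\omega)$ and $(z^+,\xi^+;\tau^+,\omega^+)$.

\smallskip\noindent\emph{Step 0: preliminary bounds.}
Let $m=M\mu^\star$ and $m'=(m-4b)_+$. Both rows of node $j$ have $m_i\le2\rho_j^\star$, so~\eqref{eq:sc1} gives $m_i'\le4\he(\rho^\star_j+\delta,\bar\rho_j+\delta)$. By~\eqref{eq:gap} and~\eqref{eq:small},
\begin{equation}\label{eq:masses}
\|m'\|_1\le8D,\qquad\|m\|_1\le3H,\qquad\|b\|_1\le4H .
\end{equation}
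Since $\bar c=A^\star-E^\top x^\star$ and $A^\star\ge0$, Lemma~\ref{lem:price} gives $\bar c_-\le M^\top|x^\star|\le3R$. Hence $\tau\le120R$ at all levels. By~\eqref{eq:small}, $H\delta\le1$, $B\delta\le1$ and $N\delta\le D/B$, so at all levels
\begin{equation}\label{eq:floor}
\zeta\|\tau\|_1\le240\cdot10^{-5}(H\delta)(B\delta)(N\delta)\le\frac D{400B}.
\end{equation}
Put $\Lambda=2+\log(1/\zeta)\le CB$.

\smallskip\noindent\emph{Step 1: the primal--dual step.}
We claim that
\begin{equation}\label{eq:step}
\cL(\hat z,\bar\lambda+x)-F^\star\le\Phi-\hat\Phi .
\end{equation}
Write $\bar f(x)=\sum_if_i(\bar\lambda_i+x_i)$. Strong concavity in the two uses of~\eqref{eq:prox} gives
\begin{align*}
\ip{x-\hat\xi}{E\hat z}-\bar f(x)+\bar f(\hat\xi)&\le\tfrac12\|x-\xi\|_\omega^2-\tfrac12\|x-\hat\xi\|_\omega^2-\tfrac12\|\hat\xi-\xi\|_\omega^2,\\
\ip{\hat\xi-\tilde\xi}{Ez}-\bar f(\hat\xi)+\bar f(\tilde\xi)&\le\tfrac12\|\hat\xi-\xi\|_\omega^2-\tfrac12\|\hat\xi-\tilde\xi\|_\omega^2 .
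\end{align*}
Add these to $\ip{\hat\xi-\tilde\xi}{E(\hat z-z)}\le\frac12\|\hat\xi-\tilde\xi\|_\omega^2+\frac12\|E(\hat z-z)\|^2_{1/\omega}$. The result is
\begin{multline}\label{eq:dual}
\cL(\hat z,\bar\lambda+x)-\cL(\hat z,\bar\lambda+\tilde\xi)\\
\le\tfrac12\|x-\xi\|_\omega^2-\tfrac12\|x-\hat\xi\|_\omega^2+\tfrac12\|E(\hat z-z)\|_{1/\omega}^2 .
\end{multline}
With $g=\bar c+E^\top\tilde\xi$, the number $\hat z_e$ minimizes $g_ev+\tau_e\kl(v,z_e)$ over $v\in[0,1]$. Since $\mu_e^\star\in[0,1]$, the first-order condition gives
\begin{multline}\label{eq:primal}
\cL(\hat z,\bar\lambda+\tilde\xi)-\cL(\mu^\star,\bar\lambda+\tilde\xi)=\ip g{\hat z-\mu^\star}\\
\le\sum_e\tau_e\big[\kl(\mu_e^\star,z_e)-\kl(\mu_e^\star,\hat z_e)-\kl(\hat z_e,z_e)\big].
\end{multline}
As $\hat z\le2z$, we have $\kl(\hat z_e,z_e)\ge(\hat z_e-z_e)^2/(4z_e)$. Cauchy--Schwarz in each row and $Mz\le L$ then give
\begin{align*}
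\tfrac12\|E(\hat z-z)\|^2_{1/\omega}&\le\sum_i\frac{(Mz)_i}{2\omega_i}\sum_eM_{ie}\frac{(\hat z_e-z_e)^2}{z_e}\\
&\le\sum_e\frac{(M^\top\theta)_e}8\,\frac{(\hat z_e-z_e)^2}{z_e}\le\sum_e\tau_e\kl(\hat z_e,z_e).
\end{align*}
Adding~\eqref{eq:dual} and~\eqref{eq:primal}, and using $\cL(\mu^\star,\cdot)\le F^\star$, proves~\eqref{eq:step}.

\smallskip\noindent\emph{Step 2: the effect of firing.}
We have $0\le\sigma\le\tau\le\tau^+\le\tau+\sigma$. The update of $z$ therefore satisfies
\[
\tau^+z^+-\tau\hat z\le-\tfrac12\sigma\hat z+\zeta\tau^+,\qquad
\log\frac{\hat z}{z^+}\le\log\frac{1+\sigma/\tau}{1-\sigma/(2\tau)}\le\frac{2\sigma}\tau .
\]
The second inequality and $z^+\ge\zeta$ give
\[
\tau^+\log\frac1{z^+}-\tau\log\frac1{\hat z}=(\tau^+-\tau)\log\frac1{z^+}+\tau\log\frac{\hat z}{z^+}\le\Lambda\sigma .
\]
Substituting the definition of $\sigma$, we obtain $\Phi^+-\hat\Phi\le\zeta\|\tau^+\|_1+\sum_{i\in\cF}\phi_i$, where
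\[
\phi_i=20\Lambda\theta_im_i-10\theta_i(M\hat z)_i+\tfrac12\omega_i^+x_i^2-\tfrac12\omega_i(x_i-\hat\xi_i)^2 .
\]

Suppose first that $\theta_i<R$. Since $R/\gamma$ is a power of two, $\theta_i^+=2\theta_i$ and $\omega_i^+=\omega_i$. The last two terms of $\phi_i$ equal $\omega_ix_i\hat\xi_i-\frac12\omega_i\hat\xi_i^2$, and $\omega_ix_i\hat\xi_i\le8L_i|x_i|$ by Lemma~\ref{lem:inv}. Because the row fires, either $10\theta_i(M\hat z)_i>5\theta_iL_i$ or $\frac12\omega_i\hat\xi_i^2>2\theta_iL_i$.

Suppose next that $\theta_i=R$. Since $|\hat\xi_i|\le R$, the row fires because of its load, so $10\theta_i(M\hat z)_i>5\theta_iL_i$. Here $\omega_i^+=2\omega_i$, and $\frac12\omega_i^+x_i^2\le\omega_iR^2=4\theta_iL_i$.

In both cases,
\begin{equation}\label{eq:fire}
\phi_i\le\theta_i(20\Lambda m_i-L_i)+\mathbf 1[\theta_i<R]\,L_i(8|x_i|-\theta_i).
\end{equation}

\smallskip\noindent\emph{Step 3: summing over levels.}
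Each row fires at most once at each level. Over the whole phase, the second term of~\eqref{eq:fire} therefore contributes at most
\[
\sum_{n\ge0}2^nb_i\,(8|x_i|-2^n\gamma)_+\le128\,b_ix_i^2/\gamma .
\]
The first term is positive only at levels with $2^n<20\Lambda m_i/b_i$. If $m_i\le8b_i$, then $\theta_i\le2^n\gamma$ bounds its total by $2(160\Lambda)^2\gamma b_i$. If $m_i>8b_i$, then $m_i\le2m_i'$. Since $m_i/b_i\le2/\delta$, at most $CB$ levels contribute in this case, each at most $40\Lambda Rm_i'$. By~\eqref{eq:masses}, the sum of $\phi_i$ over all firings in the phase is at most
\begin{equation}\label{eq:allfire}
C\big[\|x\|_b^2/\gamma+\gamma HB^2+HB^3D\big].
\end{equation}

\smallskip\noindent\emph{Step 4: the initial potential.}
At the start of the phase,
\[
\Phi\le\zeta\|\tau\|_1+20\Lambda\big(\ip{\bar c_-}{\mu^\star}+\gamma\|m\|_1\big)+2\|x\|_b^2/\gamma .
\]
Moreover,
\begin{gather*}
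\ip{\bar c_-}{\mu^\star}\le\ip m{|x^\star|}\le4\ip b{|x^\star|}+R\|m'\|_1,\\
2B\ip b{|x^\star|}\le\|x^\star\|_b^2/\gamma+\gamma B^2\|b\|_1 .
\end{gather*}
So the initial potential is at most $\zeta\|\tau\|_1$ plus $C$ times the bracket in the statement.

Now sum~\eqref{eq:step} over the $K_D$ iterations, use~\eqref{eq:allfire}, and drop the final potential. There are $K_D+1\le2K_D$ terms of the form~\eqref{eq:floor}. Since $\cL$ is affine in its first argument, dividing by $K_D$ proves the lemma. \qed
\end{proof}

\subsection{The loss from repair}

\begin{lemma}[Repair]\label{lem:repair}
Let $\mu>0$, let $h$ be given by~\eqref{eq:repair}, and put $Z=\ip{|h|}{|r(\mu)|}$. Then $\ip\rho{h^2}\le3HZ$, and
\[
\Delta(\operatorname{Repair}(\mu))\le2\ip{A^\star}\mu+6B\,d(\rho,\rho^\star)+29HBZ .
\]
\end{lemma}

\begin{proof}
Write $r=r(\mu)$, $\kappa=\tilde u-u\ge0$, $\chi_t=\ip{\rho_t}{h_t^2}$, $\chi_{-1}=0$ and $Z_t=\ip{|h_t|}{|r_t|}$. By~\eqref{eq:repair},
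\[
h\rho+\kappa=\tilde u-\rho=P(h\mu)+r .
\]
Take the inner product with $h$ at time $t$. Since $h=1$ wherever $\kappa>0$,
\[
\chi_t+\|\kappa_t\|_1\le\ip{h_t}{(P(h\mu))_t}+Z_t .
\]
Next use $2h_{t-1}(s)h_t(s')\le h_{t-1}(s)^2+h_t(s')^2$, together with $P\mu\le\rho+r$ and $|h|\le1$:
\[
\ip{h_t}{(P(h\mu))_t}\le\tfrac12\chi_{t-1}+\tfrac12\ip{(P\mu)_t}{h_t^2}\le\tfrac12(\chi_{t-1}+\chi_t+Z_t).
\]
Hence $\chi_t+2\|\kappa_t\|_1\le\chi_{t-1}+3Z_t$. Summing gives $\chi_t\le3Z$ for every $t$, and $\|\kappa\|_1\le\frac32Z$. This proves the first claim.

Let $\mu'=\operatorname{Repair}(\mu)\le2\mu+\nu$. By~\eqref{eq:telescope} and~\eqref{eq:range}, the cost-to-go of $A^\star$ under $\pi^0$ is at most $HB$ from every node. Therefore
\[
\ip{A^\star}{\mu'}\le2\ip{A^\star}\mu+\tfrac32HBZ .
\]
By~\eqref{eq:sc1}, we have $d(\rho',u)\le\|O\nu\|_1\le\frac32HZ$ and $d(u,\rho)\le\ip\rho{h^2}\le3HZ$. The triangle inequality for $\sqrt d$ gives
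\[
d(\rho',\rho^\star)\le3\big[\tfrac92HZ+d(\rho,\rho^\star)\big].
\]
Since $\mu'\in\cQ$, \eqref{eq:gap} and~\eqref{eq:sc2} give $\Delta(\mu')\le\ip{A^\star}{\mu'}+2B\,d(\rho',\rho^\star)$, and the second claim follows. \qed
\end{proof}

\subsection{Each phase halves the gap}

\begin{lemma}[Halving]\label{lem:half}
If $C_0$ is a sufficiently large absolute constant, then~\eqref{eq:phase} implies $\Delta(\operatorname{Repair}(\hat\mu))\le D/2$.
\end{lemma}

\begin{proof}
Every $\hat z$ is positive, so Lemma~\ref{lem:repair} applies to $\hat\mu$. Let $h$ and $Z$ be as in that lemma. Lemma~\ref{lem:inner} holds for all $x$ at once, so we may choose $x$ depending on $\hat\mu$. With $\alpha=\hat\rho+\delta$ and $\beta=\rho^\star+\delta$, define
\[
w=\frac{\alpha-\beta}{2(\alpha+\beta)},\qquad v=H\,|h|\operatorname{sign}r(\hat\mu),\qquad x=x^\star+(w,v).
\]
Then $\|x\|_\infty\le HB+H\le R$. Put
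\[
X=\ip{\alpha+\beta}{w^2},\qquad \Xi=\ip{A^\star}{\hat\mu}+X+HZ .
\]
By~\eqref{eq:sc1}, $d(\hat\rho,\rho^\star)\le4X$. Lemma~\ref{lem:repair} therefore gives
\begin{equation}\label{eq:xi1}
\Delta(\operatorname{Repair}(\hat\mu))\le29B\,\Xi .
\end{equation}
Since $|w|\le\frac12$, we have $w\alpha-\beta(e^w-1)\ge w(\alpha-\beta)-\beta w^2\ge(\alpha+\beta)w^2$. Also $\ip v{r(\hat\mu)}=HZ$. By~\eqref{eq:expand},
\begin{equation}\label{eq:xi2}
\Xi\le\cL(\hat\mu,\bar\lambda+x)-F^\star .
\end{equation}

It remains to bound $\|x\|_b$. We have $d(\bar\rho,\hat\rho)\le2D+8X$ and $w^2+v^2\le2H^2$. The last inequality of~\eqref{eq:sc1} and the first claim of Lemma~\ref{lem:repair} give
\begin{align*}
\|(w,v)\|_b^2&\le2\ip\alpha{w^2+v^2}+4H^2d(\bar\rho,\hat\rho)\\
&\le2X+2H^2(3HZ+N\delta)+4H^2(2D+8X)\ \le\ 34H^2(\Xi+D).
\end{align*}
With Lemma~\ref{lem:price}, this yields $\|x\|_b^2+\|x^\star\|_b^2\le CH^2(\Xi+B^2D)$. Insert this bound and $\sqrt{HD}/2<\gamma\le\sqrt{HD}$ into Lemma~\ref{lem:inner}. By~\eqref{eq:xi2}, for an absolute constant $C_1$ independent of $C_0$,
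\begin{align*}
\Xi&\le\frac{C_1}{K_D}\Big[\frac{H^{3/2}}{\sqrt D}\,\Xi+B^2H^{3/2}\sqrt D+HB^3D\Big]+\frac D{200B}\\
&\le\frac{C_1}{C_0}\Big(\Xi+\frac DB\Big)+\frac D{200B}.
\end{align*}
For $C_0\ge200C_1$ we get $\Xi\le D/(99B)$, and~\eqref{eq:xi1} completes the proof. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:main}]
By~\eqref{eq:init} and Lemma~\ref{lem:half}, $\Delta(\bar\mu)\le D$ holds whenever the outer loop tests its condition. At termination $D\le\eps/2$, so~\eqref{eq:smooth} gives EFE error at most $\eps$.

There are $O(B)$ phases. Their values of $D$ decrease geometrically and exceed $\eps/2$. Hence
\[
\sum_DK_D=O\big(B^3H^{3/2}\eps^{-1/2}+HB^5\big).
\]
An inner iteration consists of a constant number of products with $P$ and $P^\top$, and of operations within single nodes. It thus takes $O(1)$ rounds and $O(T\,\mathrm{nnz}(p))$ arithmetic operations. The initialization and each phase use $O(1)$ further passes, which add $O(TB)$ rounds in total. The schedule depends only on $T$, $N$ and $\eps$, so no global communication is needed. \qed
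\end{proof}

\section{Local planners cannot be faster}\label{app:lower}

\begin{proof}[of Proposition~\ref{prop:lower}]
Let $n=2(K+2T+1)$, $\cS=\{1-T,\dots,n+T\}$ and $\cA=\{-1,0,1\}$. Let $q_0$ be uniform on $\{1,\dots,n\}$. Action $a$ moves $s$ to $s+a$, unless the move is blocked, in which case the state stays at $s$. Moves that leave $\cS$ are blocked. In model $+$, the move from $1$ to $0$ is also blocked. In model $-$, the move from $n$ to $n+1$ is blocked instead.

\smallskip\noindent\emph{The optimal marginals.}
In model $+$, every $\rho_t$ is supported on $\{1,\dots,n+t\}$. Let $u_t^+$ be uniform on this set. One policy attains $u_t^+$ for all $t$: with $m=n+t$, it moves right from $s$ with probability $s/(m+1)$ and otherwise stays. Indeed, the next mass at each $s\in\{1,\dots,m+1\}$ is
\[
\frac1m\Big(1-\frac s{m+1}\Big)+\frac1m\cdot\frac{s-1}{m+1}=\frac1{m+1}.
\]
Symmetrically, in model $-$ the optimal marginal $u_t^-$ is uniform on $\{1-t,\dots,n\}$. The preference is constant, so in model $\pm$ the error of any policy equals $\sum_t\KL(\rho_t\|u_t^\pm)$.

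\smallskip\noindent\emph{Indistinguishability.}
Fix all random choices of the planner. The inputs of the processors in the two models differ only at states $0,1,n,n+1$, and links join states that differ by at most one. After $K$ rounds, the two output policies therefore agree at all times on the states
\[
[K+2,\ n-K-1]=[n/2-2T+1,\ n/2+2T].
\]
Let $S_0=\{s:s\le n/2\}$. A trajectory with $s_0\le n/2-T$ never leaves $S_0$. A trajectory with $s_0>n/2+T$ never enters it. Every other trajectory stays in the interval on which the policies agree. Hence $a_t=\rho_t(S_0)$ is the same in both models.

\smallskip\noindent\emph{The error.}
We have $u_t^-(S_0)-u_t^+(S_0)=t/(n+t)$. By Pinsker's inequality, the two errors sum to at least
\[
\sum_{t=1}^T2\big[(a_t-u_t^+(S_0))^2+(a_t-u_t^-(S_0))^2\big]\ge\sum_{t=1}^T\frac{t^2}{(n+t)^2}\ge\frac{T^3}{3(n+T)^2}.
\]
Take expectations and use $n+T\le7(K+T)$. One of the two expected errors is at least $T^3/(294(K+T)^2)$.

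Finally, if $\eps\le T/1200$ and $K<T^{3/2}/(35\sqrt\eps)$, then $K+T<T^{3/2}/\sqrt{300\eps}$, and the error exceeds $\eps$. \qed
\end{proof}

\section{The rate of MD-AIF}\label{app:md}

MD-AIF~\cite[Alg.~1]{mhs} updates $\pi_t^{k+1}(a|s)\propto\pi_t^k(a|s)\exp(\eta Q_t(s,a))$. Here $Q_t(s,a)$ is the expectation, over $s'\sim p(\cdot|s,a)$, of $-\ell_{t+1}(s')-\log\rho^k_{t+1}(s')-1$ plus the soft value of $s'$ at time $t+1$.

\paragraph{Upper bounds.}
The update is mirror descent, and its Bregman divergence is the relative entropy between trajectory laws~\cite{mhs,moreno}. From the uniform policy this divergence is at most $T\log|\cA|$. For a convex objective that is $L$-smooth relative to the mirror map, $K$ steps of size $1/L$ leave an error of at most $L/K$ times the initial divergence~\cite[Thm.~3.1]{lfn}. The value $L=T(T+1)/2$ of~\cite{mhs} gives the first row of Table~\ref{tab:rates}. The Bregman divergence of the EFE is $\sum_{t=1}^T\KL(\rho_t\|\rho_t')$. By data processing, each summand is at most the trajectory divergence. So $L=T$ is also valid, which gives the second row.

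\begin{proposition}[MD-AIF is no faster than $1/K$]\label{prop:md}
For all $T$, $\eta$ and $K$ with $\eta K\ge5$, there is a full-support model with two states and two actions on which MD-AIF, started from the uniform policy, satisfies
\[
\min_{0\le k\le K}\cG(\pi^k)-\cG^\star\ge\frac T{9\eta K}.
\]
\end{proposition}

\begin{proof}
Let $\cS=\cA=\{0,1\}$, let $q_0$ be uniform, and put $\alpha=1/(\eta K)\le\frac15$. Take $p(1|s,a)=\frac12+\alpha a$, and $\ell(s)=2(1-s)$ up to an additive constant. The kernel does not depend on $s$. By induction, neither do the policies or the soft values. Since $\rho_{t+1}^k(1)\ge\frac12$,
\[
Q_t(s,1)-Q_t(s,0)=\alpha\Big(2-\log\frac{\rho^k_{t+1}(1)}{\rho^k_{t+1}(0)}\Big)\le2\alpha .
\]
For $k\le K$, the log-odds of action $1$ are thus at most $2$, so $\pi_t^k(0|s)>\frac19$. Hence $\rho_{t+1}^k(1)\le\frac12+\alpha-\frac\alpha9$.

As a function of $x=\rho_{t+1}(1)\in[0.5,0.7]$, the EFE at time $t+1$ has derivative $-2+\log\frac x{1-x}\le-1$. Compared with always taking action $1$, each of the $T$ steps loses at least $\alpha/9$. \qed
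\end{proof}

\end{document}
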